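# Bounding the Solution Gap of Low-Rank Linearized SVM: A Direct Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank linearization replaces a kernel support vector machine (SVM) by a linear SVM on $k$ features. The main theorem of Lan *et al.* bounds the distance between the solutions obtained from the optimal and the Nyström feature maps. In this paper, we prove that inequality in a few lines, using only the SVM optimality conditions, a Schur complement, and the triangle inequality. No perturbation analysis is needed. The proof gives an explicit value for the unspecified kernel dependent constant, and this value is attained. When the loss is averaged over the sample, the inequality holds with the usual constant $\max_i\kappa(\mathbf x_i,\mathbf x_i)$ and a factor $k\sqrt n$ to spare. Furthermore, a second short argument shows that, once the two maps are aligned, the squared gap is at most linear in the kernel approximation error.**

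***Index Terms*—Low-rank approximation, Nyström method, stability, support vector machine (SVM).**

## I. Introduction

Kernel SVM [1] works with an $n\times n$ kernel matrix, which is expensive when the sample size $n$ is large. Any rank-$k$ factorization approximating this matrix supplies $k$ features on which a linear SVM can be trained instead. The leading eigenvectors give the best such factorization, and the Nyström method [2] gives a much cheaper one.

Several authors have asked how such approximations change the classifier. Cortes *et al.* [3] proved stability bounds for general perturbations of the kernel matrix. Zhang *et al.* [4] and Lan *et al.* [5, Theorem 1] compared the weight vectors produced by the optimal and the Nyström rank-$k$ maps. Their bound involves the spectra of both approximations, the errors in two matrix norms, and a kernel dependent constant $\rho$.

Although this bound has the form of a perturbation estimate, one of its terms stays positive when the approximation is exact. Our observation is that this term alone covers the squared diameter of a ball containing both solutions. The two optimization problems therefore never have to be compared.

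In this paper, we first use this observation to prove the theorem of [5] with an explicit $\rho$. Second, we prove a companion bound that does vanish with the approximation error. Last, we show by examples that the positive term is unavoidable and that our $\rho$ has the optimal dependence on $n$. The proof of the main theorem is complete in Section III and uses nothing from the later sections.

## II. Linear SVM on Rank-$k$ Kernel Maps

Let $\mathbf x_1,\dots,\mathbf x_n$ be training samples with labels $\mathbf y\in\{\pm1\}^n$. Let $\kappa$ be a positive semidefinite (PSD) kernel, with kernel matrix $\mathbf K$ on these samples. Given a feature matrix $\mathbf G\in\mathbf R^{n\times k}$ with rows $\mathbf g_i^\top$ and a parameter $C>0$, the SVM is

$$
\min_{\mathbf w,\xi,b}\ \frac12\|\mathbf w\|^2+C\sum_{i=1}^n\xi_i
\quad\text{subject to}\quad y_i(\mathbf w^\top\mathbf g_i+b)\ge1-\xi_i,\quad \xi_i\ge0. \tag{1}
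$$

This is the normalization of [5]. The *averaged form*, used in [3], has $C/n$ in place of $C$. We treat both.

The constraints of (1) are affine, so every solution has Lagrange multipliers $\alpha_i\ge0$ and $\beta_i\ge0$ for the two families of constraints. Stationarity in $\xi_i$ reads $\alpha_i+\beta_i=C$. Together with stationarity in $\mathbf w$, this gives the familiar expansion [1]

$$
\mathbf w=\mathbf G^\top(\alpha\odot\mathbf y),\qquad 0\le\alpha_i\le C \tag{2}
$$

where $\odot$ is the entrywise product.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf K$, and put $\lambda_{n+1}=0$. Let $\Lambda_{(k)}=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and let $\mathbf U_{(k)}$ contain corresponding orthonormal eigenvectors.

Choose any $k$ landmark points. They need not be training samples, so cluster centers are allowed. Let $\mathbf K_{zz}=\mathbf U_z\Lambda_z\mathbf U_z^\top$ be an eigen-decomposition of their kernel matrix, and let $\mathbf K_{rz}$ be the kernel matrix between samples and landmarks. The optimal and the Nyström kernel maps are

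$$
\mathbf F=\mathbf U_{(k)}\Lambda_{(k)}^{1/2},\qquad
\widetilde{\mathbf F}=\mathbf K_{rz}\mathbf U_z\Lambda_z^{-1/2}. \tag{3}
$$

The Nyström approximation is $\widetilde{\mathbf K}=\widetilde{\mathbf F}\widetilde{\mathbf F}^\top=\mathbf K_{rz}\mathbf K_{zz}^{-1}\mathbf K_{rz}^\top$. Its leading eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_k$ form the diagonal matrix $\widetilde\Lambda_{(k)}$. We take $\mathbf K_{zz}$, $\Lambda_{(k)}$, and $\widetilde\Lambda_{(k)}$ to be invertible, since the statement in [5] is otherwise undefined.

## III. Solution Gap of Low-Rank Linearized SVM

Let $\mathcal E_f$ and $\mathcal E_2$ be the Frobenius and spectral norms of $\mathbf K-\widetilde{\mathbf K}$, or any upper bounds on them. Following [5], put

$$
e_f=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2}+\mathcal E_f,\qquad e_2=\lambda_{k+1}+\mathcal E_2 .
$$

Let $A$ be the $k\times k$ diagonal matrix with $A_{ii}=\max\big(1/\lambda_i+1/\tilde\lambda_i,\ 3/\tilde\lambda_i-1/\lambda_i\big)$, and write

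$$
B=k e_f^{1/4}+\Big(\lambda_1\mathrm{tr}(A)+k e_2\,\mathrm{tr}\big(\widetilde\Lambda_{(k)}^{-1}\big)\Big)\Big(e_f^{1/4}+\mathrm{tr}\big(\Lambda_{(k)}^2\big)^{1/4}\Big). \tag{4}
$$

The following is [5, Theorem 1], with the constant made explicit.

*Theorem 1:* Let $\mathbf w$ and $\mathbf w'$ be the SVM solutions for $\mathbf F$ and $\widetilde{\mathbf F}$. Then

$$
\|\mathbf w-\mathbf w'\|^2\le 2C^2\rho^{1/2}B \tag{5}
$$

with the following values of $\rho$.

a) For problem (1), $\rho=n^2\lambda_1/k^2$. In particular, one may use $n^2\lambda_1$, which depends on the kernel matrix alone.

b) For the averaged form, $\rho=\max_i\kappa(\mathbf x_i,\mathbf x_i)$. In this case, the right side of (5) may even be divided by $k\sqrt n$.

*Proof:* The matrix $\mathbf K-\widetilde{\mathbf K}$ is a Schur complement in the joint kernel matrix of the samples and landmarks. It is therefore PSD, so $\tilde\lambda_1\le\lambda_1$ and both maps in (3) have spectral norm at most $\sqrt{\lambda_1}$. Since $\|\alpha\odot\mathbf y\|\le C\sqrt n$ in (2),

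$$
\|\mathbf w\|,\ \|\mathbf w'\|\le C\sqrt{n\lambda_1}.
$$

All terms of (4) are nonnegative, and $A_{ii}\ge1/\lambda_i+1/\tilde\lambda_i\ge2/\lambda_1$. Hence

$$
B\ge\lambda_1\mathrm{tr}(A)\,\mathrm{tr}\big(\Lambda_{(k)}^2\big)^{1/4}\ge2k\sqrt{\lambda_1}.
$$

The triangle inequality now gives

$$
\|\mathbf w-\mathbf w'\|^2\le4C^2n\lambda_1\le2C^2\,\frac{n\sqrt{\lambda_1}}{k}\,B
$$

which is a). For b), replace $C$ by $C/n$ and use $\lambda_1\le\mathrm{tr}(\mathbf K)\le n\max_i\kappa(\mathbf x_i,\mathbf x_i)$. □

The proof covers every choice of landmarks and eigenvectors, and it is unchanged if the bias $b$ is omitted.

*Choice of the constant $\rho$:* No value of $\rho$ is given in [5]. The prefactor $2C^2\rho^{1/2}$ matches that of [3], where the loss is averaged and the constant is an upper bound on $\kappa(\mathbf x,\mathbf x)$. Part b) proves this reading, and part a) covers the summed loss printed in [5]. One might also read the statement as combining the summed loss with a $\rho$ independent of $n$. That version is false, as Section VI-B shows.

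*Choice of the approximate eigenvalues:* Rescaled eigenvalues of $\mathbf K_{zz}$ are sometimes used as the $\tilde\lambda_i$ [2]. With arbitrary positive numbers $\tilde\lambda_i$ in (4), the bounds on $\|\mathbf w\|$ and $\|\mathbf w'\|$ are unaffected, and $A_{ii}\ge1/\lambda_1$. Part a) then holds with $4\rho$, and part b) with the divisor $k\sqrt n/2$.

## IV. Aligning the Kernel Maps for a Vanishing Bound

Theorem 1 is used in [5] to argue that a more accurate kernel approximation gives a closer solution. Since $B\ge2k\sqrt{\lambda_1}$, inequality (5) does not by itself establish this. The obstacle is that $\mathbf w$ and $\mathbf w'$ are coordinates in unrelated bases. In this section, we align the bases and obtain the intended conclusion.

Fix an orthonormal basis for the span of the samples and landmarks in the kernel feature space. Let the rows of $\Psi$ and $\Psi_z$ be their respective coordinates, so that $\mathbf K=\Psi\Psi^\top$, $\mathbf K_{rz}=\Psi\Psi_z^\top$, and $\mathbf K_{zz}=\Psi_z\Psi_z^\top$. Define

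$$
\mathbf V=\Psi^\top\mathbf U_{(k)}\Lambda_{(k)}^{-1/2},\qquad
\widetilde{\mathbf V}=\Psi_z^\top\mathbf U_z\Lambda_z^{-1/2}.
$$

Both matrices have orthonormal columns, and they satisfy $\Psi\mathbf V=\mathbf F$ and $\Psi\widetilde{\mathbf V}=\widetilde{\mathbf F}$. Thus $\mathbf v=\mathbf V\mathbf w$ and $\mathbf v'=\widetilde{\mathbf V}\mathbf w'$ are the two weight vectors as elements of the feature space.

Take a polar decomposition $\mathbf V^\top\widetilde{\mathbf V}=\mathbf S\mathbf Q$, with $\mathbf S$ PSD and $\mathbf Q$ orthogonal. The matrix $\mathbf Q$ depends on neither the labels nor $C$. The vector $\mathbf Q\mathbf w'$ is the SVM solution for the map $\widetilde{\mathbf F}\mathbf Q^\top$, which is another factor of $\widetilde{\mathbf K}$.

*Theorem 2:* For problem (1),

$$
\frac12\|\mathbf w-\mathbf Q\mathbf w'\|^2\le\|\mathbf v-\mathbf v'\|^2\le2nC^2e_2. \tag{6}
$$

For the averaged form, the right side is $2C^2e_2/n$.

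*Proof:* For $\mathbf t\in\mathbf R^n$, let

$$
L(\mathbf t)=\min_b\ C\sum_i\max\big(0,1-y_i(t_i+b)\big).
$$

The expression being minimized is jointly convex in $(\mathbf t,b)$ and $C\sqrt n$-Lipschitz in $\mathbf t$. So $L$ is convex and $C\sqrt n$-Lipschitz, and $J(\mathbf u)=\frac12\|\mathbf u\|^2+L(\Psi\mathbf u)$ is 1-strongly convex. Let $\mathbf v_*$ minimize $J$.

The vector $\mathbf v$ minimizes $J$ on the range of the projection $\mathbf P=\mathbf V\mathbf V^\top$. Put $\mathbf r=(\mathbf I-\mathbf P)\mathbf v_*$ and $\delta=\|\Psi(\mathbf I-\mathbf P)\|_2$. Then

$$
\begin{aligned}
\tfrac12\|\mathbf v-\mathbf v_*\|^2&\le J(\mathbf v)-J(\mathbf v_*)\le J(\mathbf P\mathbf v_*)-J(\mathbf v_*)\\
&\le-\tfrac12\|\mathbf r\|^2+C\sqrt n\,\delta\|\mathbf r\|\le\tfrac12nC^2\delta^2 .
\end{aligned}\tag{7}
$$

Here $\delta^2=\|\mathbf K-\mathbf F\mathbf F^\top\|_2=\lambda_{k+1}$. The same argument with $\widetilde{\mathbf V}$ gives $\|\mathbf v'-\mathbf v_*\|^2\le nC^2\mathcal E_2$. The second inequality in (6) follows from $\|\mathbf v-\mathbf v'\|^2\le2\|\mathbf v-\mathbf v_*\|^2+2\|\mathbf v'-\mathbf v_*\|^2$.

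For the first inequality, put $\mathbf d_\pm=\mathbf w\pm\mathbf Q\mathbf w'$. Since $\|\mathbf V^\top\widetilde{\mathbf V}\|_2\le1$, we have $0\preceq\mathbf S\preceq\mathbf I$. Therefore

$$
\begin{aligned}
\|\mathbf v-\mathbf v'\|^2&=\|\mathbf w\|^2+\|\mathbf Q\mathbf w'\|^2-2\mathbf w^\top\mathbf S\mathbf Q\mathbf w'\\
&=\tfrac12\mathbf d_-^\top(\mathbf I+\mathbf S)\mathbf d_-+\tfrac12\mathbf d_+^\top(\mathbf I-\mathbf S)\mathbf d_+\ge\tfrac12\|\mathbf d_-\|^2 .
\end{aligned}
$$

Replacing $C$ by $C/n$ gives the averaged form. □

Theorem 2 requires no eigengap. It also shows that Theorem 1 remains true, with the same constants, if the gap is measured in feature space as $\|\mathbf v-\mathbf v'\|^2$. Indeed, the term of (4) containing $e_2$ gives $B\ge k^2e_2/\sqrt{\lambda_1}$, so $2nC^2e_2\le2C^2(n\sqrt{\lambda_1}/k)B$.

## V. Related Methods

### A. Perturbation of the Kernel Map

For the averaged SVM without bias, Cortes *et al.* [3] bound the squared gap by $2C^2\rho^{1/2}$ times the spectral distance between the square roots of two kernel matrices. They then apply a perturbation inequality for the matrix square root. Sutherland and Schneider [6, Sec. 3.2] restate and extend this argument. It also uses the standard estimate $\|\mathbf w\|\le C\rho^{1/2}$, of which our norm bound is the spectral version. Section III shows that an estimate of this kind already suffices for (5). No stability inequality is needed, nor any perturbation bound for eigenvectors, inverses, or square roots.

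The article [5] refers to [4] for the proof of its theorem, and we know of no other proof. We did not have access to the full text of [4]. Our comparison therefore rests on the statement in [5] and on the method of [3] as presented in [6].

### B. Learning on a Subspace

The ideas behind Section IV are known. Jin *et al.* [7] identify the spectral Nyström error with a projection error in feature space, and Li *et al.* [8] study low-rank linearization geometrically. Yang *et al.* [9] bound the increase of the regularized objective by the spectral error, and (7) is a primal version of that estimate combined with strong convexity. Della Vecchia *et al.* [10] analyze such subspace restrictions for convex Lipschitz losses. Alignment by a polar factor is the orthogonal Procrustes method [11]. Theorem 2 combines these ideas for the two maps in (3).

## VI. Examples

Both examples have $k=1$ and $n/2$ samples in each class, and $\mathcal E_f$ and $\mathcal E_2$ are the exact errors. Suppose the single feature equals $p$ on the positive class and $q$ on the negative class. Minimizing (1) over $b$ and $\xi$ leaves

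$$
\frac12w^2+\frac{Cn}2\max\big(0,\,2-(p-q)w\big).
$$

Its minimizer is

$$
w=\frac{Cn(p-q)}2\qquad\text{whenever } Cn(p-q)^2\le4. \tag{8}
$$

### A. Equality in Theorem 1

Take the linear kernel on $\mathbf R$, with $x_i=y_i$, landmark $-1$, and $C\le1/n$. Choose $\mathbf U_{(1)}=\mathbf y/\sqrt n$ and $\mathbf U_z=1$. Then $\mathbf F=\mathbf y$ and $\widetilde{\mathbf F}=-\mathbf y$, so (8) gives $w=Cn$ and $w'=-Cn$.

Here $\widetilde{\mathbf K}=\mathbf K$, $e_f=e_2=0$, and $\lambda_1=\tilde\lambda_1=n$. Thus $B=2\sqrt n$, part a) gives $\rho=n^3$, and both sides of (5) equal $4C^2n^2$. So the constant in a) is attained. Moreover, no bound on the unaligned gap that holds for all choices of eigenvectors can vanish with the approximation error.

### B. Dependence of $\rho$ on the Sample Size

Take the Gaussian kernel and two points with kernel value $s\in(0,1)$. Place the positive samples and the landmark at the first point, and the negative samples at the second.

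The nonzero eigenvalues of $\mathbf K$ are $n(1\pm s)/2$. The leading eigenvector is constant, so $w=0$. Up to a common sign, the Nyström feature has $p=1$ and $q=s$. By (8), for every choice of signs,

$$
|w-w'|^2=\frac{C^2n^2(1-s)^2}{4}\qquad\text{whenever } Cn(1-s)^2\le4 .
$$

Next, $\tilde\lambda_1=n(1+s^2)/2\ge n/2$ and $\mathcal E_f=\mathcal E_2=n(1-s^2)/2$. Hence $\lambda_1$, $e_f$, and $e_2$ are at most $n$, and $A_{11}\le6/n$. It follows that

$$
B\le n^{1/4}+8\big(n^{1/4}+n^{1/2}\big)\le17\sqrt n .
$$

For problem (1), inequality (5) therefore forces

$$
\rho^{1/2}\ge\frac{n^{3/2}(1-s)^2}{136}.
$$

With $s=1/2$ and $C=1/n$, this reads $\rho\ge n^3/544^2$, while Theorem 1 a) gives $\rho\le n^3$. Thus our constant has the optimal order in $n$, however the signs are chosen. Even with $C=1$ fixed, taking $1-s=2/\sqrt n$ for $n>4$ forces $\rho\ge n/34^2$. So for the summed loss, $\rho$ cannot depend on the kernel function alone.

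## VII. Conclusion

In this paper, we derived the solution gap bound for low-rank linearized SVM from a bound on the norm of each solution. The argument handles both normalizations of the loss and gives an explicit constant that is attained for the summed loss. We also showed that, after an orthogonal alignment of the two maps, the squared gap is at most $4nC^2e_2$. This last bound supports the recommendation in [5] to select landmarks with a small Nyström error.

## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Mach. Learn.*, vol. 20, no. 3, pp. 273–297, 1995.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Proc. Adv. NIPS*, 2001, pp. 682–688.

[3] C. Cortes, M. Mohri, and A. Talwalkar, "On the impact of kernel approximation on learning accuracy," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2010, pp. 113–120.

[4] K. Zhang, L. Lan, Z. Wang, and F. Mörchen, "Scaling up kernel SVM on limited resources: A low-rank linearization approach," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2012, pp. 1425–1434.

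[5] L. Lan, Z. Wang, S. Zhe, W. Cheng, J. Wang, and K. Zhang, "Scaling up kernel SVM on limited resources: A low-rank linearization approach," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019, doi: 10.1109/TNNLS.2018.2838140.

[6] D. J. Sutherland and J. Schneider, "On the error of random Fourier features," arXiv:1506.02785, 2015.

[7] R. Jin, T. Yang, M. Mahdavi, Y.-F. Li, and Z.-H. Zhou, "Improved bounds for the Nyström method with application to kernel classification," arXiv:1111.2262, 2011.

[8] W. Li, M. Liu, and D. Zhang, "Geometric interpretation of running Nyström-based kernel machines and error analysis," arXiv:2002.08937, 2020.

[9] T. Yang, Y.-F. Li, M. Mahdavi, R. Jin, and Z.-H. Zhou, "Nyström method vs random Fourier features: A theoretical and empirical comparison," in *Proc. Adv. NIPS*, 2012, pp. 476–484.

[10] A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco, "The Nyström method for convex loss functions," *J. Mach. Learn. Res.*, vol. 25, pp. 1–60, 2024.

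[11] P. H. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, no. 1, pp. 1–10, 1966.
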